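# Worst-case convergence of circulant preconditioned CG for functions of Hermitian Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known clustering theorems recommend $h(C_n)$ as a preconditioner for $h(A_n)$, where $A_n$ is a Hermitian Toeplitz matrix and $C_n$ is its superoptimal, optimal, or Strang circulant. We determine what any preconditioner $\phi(C_n)$ can guarantee when $h$ and $\phi$ are positive and continuous on a compact interval $J\subset(0,\infty)$. The worst case is taken over right-hand sides and over Wiener class generating functions with values in $J$, in exact arithmetic and for $n\to\infty$. At every step, the worst-case conjugate gradient error equals the Chebyshev bound for a number $K(h,\phi)$, which we compute up to a factor 16. Up to the same factor, this number is minimised by an affine $\phi$. For the exponential, with $\kappa=\max_Jh/\min_Jh$, the preconditioner $e^{C_n}$ needs order $\kappa/\log\kappa$ steps, against $\sqrt\kappa$ without preconditioning and $\sqrt{\kappa/\log\kappa}$ with the best $\phi$. In the block case, a multiple of the bilinear finite element Laplacian already needs at least order $\kappa/\log^2\kappa$ steps.

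## 1. Introduction

Jin, Zhao, and Tam [13] and Bai, Jin, and Yao [2] proposed to precondition a matrix function by applying the same function to a circulant approximation. For Toeplitz matrices the idea was analysed in [10, 11, 12], and later comparisons can be found in [3]. In particular, Hon [10] considered a Toeplitz matrix $A_n$ with a positive generating function $f$ in the Wiener class, its superoptimal or Strang circulant $C_n$, and a function $h$ analytic in a sufficiently large disc. He proved that the spectra of $|h(C_n)|^{-1}h(A_n)$ are clustered whenever $\|h(C_n)^{-1}\|$ stays bounded, and on that basis expected fast convergence of Krylov methods.

Such theorems do not locate the outlying eigenvalues. We ask how far they can be strengthened towards a bound on the number of steps of the conjugate gradient (CG) method. If $f$ takes values in an interval $J$ on which $h>0$, then unpreconditioned CG needs $O(\sqrt\kappa)$ steps, where $\kappa=\max_Jh/\min_Jh$. One would hope for a better guarantee with a circulant preconditioner.

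In our main results, we find the best possible guarantee for every preconditioner $\phi(C_n)$ with $\phi$ positive and continuous. For $n\to\infty$, the worst error over all such $f$ and all right-hand sides is exactly the Chebyshev bound for a number $K(h,\phi)$. Least concave majorants give this number up to a factor 16. It turns out that $K(h,h)\ge\kappa/4$ for every $h$, and that $K(h,\phi)$ is minimised, up to a factor 16, by an affine $\phi$. For $h(z)=e^z$ we obtain
$$K(h,h)\sim\Big(\frac{\kappa}{e\log\kappa}\Big)^2,\qquad K(h,1)=\kappa,\qquad \inf_\phi K(h,\phi)\asymp\frac{\kappa}{\log\kappa}\qquad(\kappa\to\infty).$$
In the worst case, therefore, the preconditioner $e^{C_n}$ nearly squares the number of steps. We also find, up to a factor 16, the worst-case condition number attainable with an arbitrary positive definite circulant.

We then turn to block Toeplitz matrices with Toeplitz blocks (BTTB). There we prove a lower bound on the number of steps for all block circulant preconditioners with circulant blocks (BCCB) that have a positive continuous symbol. We also show that the slowdown for the exponential occurs for a standard nine-point stencil.

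The closest negative results known to us concern $h(z)=z$. Yeung and Chan [17] showed that jumps of $f$ destroy the cluster. Serra-Capizzano and Tyrtyshnikov [16] bounded from below the number of outliers in the multilevel case, and Noutsos, Serra-Capizzano, and Vassalos [14] excluded spectral equivalence for certain multilevel symbols with zeros. Outside the Toeplitz setting, Braess and Peisker [6] observed that the square of a good preconditioner can be a poor preconditioner for the square. However, neither many outliers nor a large condition number forces CG to be slow (see [7]). Our lower bounds on the number of steps come from placing outliers near all the Chebyshev extreme points of an interval.

Three restrictions should be kept in mind. First, we work in exact arithmetic and let the dimension tend to infinity before any other parameter. Second, in the one-level case the nearly extremal $f$ depends on the step number, so there is no conflict with superlinear convergence for a fixed $f$. Third, for completely arbitrary circulants our lower bound concerns the condition number only.

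## 2. Preliminary results on Toeplitz matrices and CG

Throughout, $J=[\mu,\mu+L]$ with $\mu,L>0$, and $h,\phi$ are positive continuous functions on $J$. Where necessary, $\phi$ is extended to a positive continuous function on $\mathbb R$. We put $\kappa=\max_Jh/\min_Jh$. The spectrum is denoted by $\sigma$, and cond is the ratio of its largest and smallest points.

Let $B$ and $P$ be Hermitian positive definite. We write $\rho_k(B,P)$ for the largest relative $B$-norm error, over all right-hand sides, after $k\ge1$ steps of CG with preconditioner $P$ and zero initial guess. By a theorem of Greenbaum [9],
$$\rho_k(B,P)=\min_{\deg q\le k,\ q(0)=1}\ \max_{\lambda\in\sigma(P^{-1}B)}|q(\lambda)|.\tag{1}$$
The Chebyshev bound states that $\rho_k(B,P)\le\Theta_k(\operatorname{cond}(P^{-1}B))$, where
$$\Theta_k(K)=1\Big/\cosh\Big(k\log\frac{\sqrt K+1}{\sqrt K-1}\Big),\qquad\Theta_k(1)=0.$$
We need the following standard converse.

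**Lemma 2.1.** *Let $0<\alpha<\beta$, $k\ge1$, and $\eta>0$. There are $k+1$ points of $[\alpha,\beta]$ and a number $\delta>0$ such that $\rho_k(B,P)\ge\Theta_k(\beta/\alpha)-\eta$ whenever each of these points is within $\delta$ of $\sigma(P^{-1}B)$.*

**Proof.** Let $l_0,\dots,l_k$ be the Lagrange polynomials for nodes $0<\lambda_0<\dots<\lambda_k$. If $q$ is as in (1), then $1=\sum_jq(\lambda_j)l_j(0)$, so $\max_j|q(\lambda_j)|\ge1/\sum_j|l_j(0)|$. This bound is continuous in the nodes. At the extreme points of the Chebyshev polynomial for $[\alpha,\beta]$ it equals $\Theta_k(\beta/\alpha)$, since the values of that polynomial and the numbers $l_j(0)$ both alternate in sign. ∎

For $f(y)=\sum_ja_je^{\mathrm ijy}$, let $A_n=A_n[f]=(a_{r-s})_{r,s=0}^{n-1}$. We denote by $\mathcal W(J)$ the set of functions with values in $J$ and $\sum_j|a_j|<\infty$. Put $v_x=n^{-1/2}(e^{-\mathrm irx})_{r=0}^{n-1}$. For a continuous periodic $p$, let $C_n[p]$ be the circulant with $C_n[p]v_x=p(x)v_x$ at the grid points $x=2\pi j/n$.

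The symbol $C_n$ without an argument stands for any one of the following Hermitian circulants (see [10]):

- the superoptimal circulant $T_n$, which minimises $\|I-C^{-1}A_n\|_F$;
- the optimal circulant $c(A_n)$, which minimises $\|C-A_n\|_F$;
- Strang's circulant $S_n$, which copies the central diagonals of $A_n$.

**Lemma 2.2.** *If $f\in\mathcal W(J)$, then $\|C_n-C_n[f]\|\to0$, and hence $\|\phi(C_n)-C_n[\phi\circ f]\|\to0$.*

**Proof.** Treating each diagonal of $A_n$ separately gives
$$\|A_nv_x-f(x)v_x\|\le\sum_j|a_j|\min\{1,\sqrt{|j|/n}\}\to0\tag{2}$$
uniformly in $x$. At a grid point, the eigenvalues of $c(A_n)$ and $T_n$ are $v_x^*A_nv_x$ and $\|A_nv_x\|^2/v_x^*A_nv_x$. Both are $f(x)+o(1)$, because $f\ge\mu>0$. The eigenvalue of $S_n$ is within $2\sum_{|j|\ge n/2}|a_j|$ of $f(x)$. ∎

**Remark.** By Lemma 2.2, every value of $f$ is a limit of eigenvalues of $C_n$. For a real continuous $h$, the hypothesis of [10] that $\|h(C_n)^{-1}\|$ is bounded therefore forces $h$ to have a constant sign on the range of $f$. This is why we assume $h>0$ and omit absolute values.

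We next describe the limit $n\to\infty$ by an operator, in the spirit of Chan and Strang [8]. Identify $L^2(dy/2\pi)$ on the circle with $\ell^2(\mathbb Z)$ through the basis $\mathbf e_r=e^{\mathrm iry}$. Let $\Pi$ be the projection onto the indices $r\ge0$ and put $\Sigma=2\Pi-I$. Let $\mathcal C(f)$ be multiplication by $f$, and set
$$\mathcal A(f)=\Pi\mathcal C(f)\Pi+(I-\Pi)\mathcal C(f)(I-\Pi)=\tfrac12\big(\mathcal C(f)+\Sigma\mathcal C(f)\Sigma\big).\tag{3}$$
For measurable $f$ with values in $J$, and $p$ lying between two positive constants, define
$$\mathcal H(f,p)=\mathcal C(p)^{-1/2}h(\mathcal A(f))\,\mathcal C(p)^{-1/2},\qquad\mathcal H(f)=\mathcal H(f,\phi\circ f).$$

We use two elementary facts about self-adjoint operators with spectra in a fixed compact interval. Their statements about continuous functions follow by polynomial approximation.

**(F1)** Strong convergence is preserved by products and by continuous functions.

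**(F2)** If the $V_j$ are isometries, then the relation $\|X_jV_j-V_jY_j\|\to0$ is preserved by products and by continuous functions. It implies $\operatorname{dist}(\lambda,\sigma(X_j))\le\operatorname{dist}(\lambda,\sigma(Y_j))+o(1)$.

**Lemma 2.3.** *Let $f\in\mathcal W(J)$, let $p$ be positive and continuous, and put $H_n=C_n[p]^{-1/2}h(A_n)C_n[p]^{-1/2}$. Then*

*(i) $\operatorname{dist}(\lambda,\sigma(H_n))\to0$ for every $\lambda\in\sigma(\mathcal H(f,p))$;*

*(ii) the extreme eigenvalues of $H_n$ tend to the extreme points of $\sigma(\mathcal H(f,p))$.*

**Proof.** Write $\mathcal H=\mathcal H(f,p)$. Let $W_n:\mathbb C^n\to\ell^2(\mathbb Z)$ send the $r$-th coordinate vector to $\mathbf e_r$ if $r<n/2$, and to $\mathbf e_{r-n}$ otherwise. Then $W_nA_nW_n^*\to\mathcal A(f)$ and $W_nC_n[p^{-1/2}]W_n^*\to\mathcal C(p^{-1/2})$ strongly. Indeed, for trigonometric polynomials the two sides agree on any finitely supported vector once $n$ is large, and the general case follows by uniform approximation. Approximating $h$ by polynomials, we obtain
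$$W_nh(A_n)W_n^*\to h(\mathcal A(f)),\qquad W_nH_nW_n^*\to\mathcal H\qquad\text{strongly}.\tag{4}$$
Thus $\|(H_n-\lambda)W_n^*u\|\to\|(\mathcal H-\lambda)u\|$ and $\|W_n^*u\|\to\|u\|$ for every $u$. This proves (i).

For (ii), it remains to show that $\min\sigma(\mathcal H)-o(1)\le H_n\le\max\sigma(\mathcal H)+o(1)$. We may assume that $h$ is a polynomial and that $f$ and $p^{-1/2}$ are trigonometric polynomials, since this changes $H_n$ and $\mathcal H$ arbitrarily little, uniformly in $n$. Then $H_n$ is cyclically banded, with a half-bandwidth $d$ independent of $n$.

Fix $\ell>d$, and let $Q_r$ project onto the indices $r,\dots,r+\ell-1$ modulo $n$. For large $n$, the principal submatrix of $H_n$ on each such window is a principal submatrix of $\mathcal H$. Since $\sum_rQ_r=\ell I$, the matrix $\ell^{-1}\sum_rQ_rH_nQ_r$ lies between $\min\sigma(\mathcal H)$ and $\max\sigma(\mathcal H)$. This matrix is obtained from $H_n$ by multiplying the $j$-th cyclic diagonal by $1-|j|/\ell$, so it is within $d(d+1)\|H_n\|/\ell$ of $H_n$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

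## 3. Main results

In this section, we first identify the worst-case error, then estimate it, and finally optimise the preconditioner.

**Definition.** With $f$ ranging over all measurable functions with values in $J$, let
$$\alpha=\inf_f\min\sigma(\mathcal H(f)),\qquad\beta=\sup_f\max\sigma(\mathcal H(f)),\qquad K(h,\phi)=\beta/\alpha.$$

Clearly $0<\alpha\le\beta<\infty$ and $K(h,1)=\kappa$. The Fejér means of $f$ take values in $J$ and converge to $f$ almost everywhere. By (F1), trigonometric polynomials therefore give the same $\alpha$ and $\beta$.

The next two lemmas allow us to fill $[\alpha,\beta]$ with outliers.

**Lemma 3.1.** *Let $F(x,y)$ be a trigonometric polynomial with values in $J$ such that $F(x_0,\cdot)$ is constant for some $x_0$. Let $p(x,y)$ be positive, continuous, and periodic. Then*
$$\mathcal I(F,p)=\bigcup_x\sigma\big(\mathcal H(F(x,\cdot),p(x,\cdot))\big)$$
*is a compact interval.*

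**Proof.** The operator is norm continuous in $x$, so the extreme points $\lambda_-(x)\le\lambda_+(x)$ of its spectrum are continuous. At $x_0$ it is multiplication by a continuous function, so its spectrum is the whole of $[\lambda_-(x_0),\lambda_+(x_0)]$. This interval and the ranges of $\lambda_-$ and $\lambda_+$ together cover $[\min\lambda_-,\max\lambda_+]$. ∎

**Lemma 3.2.** *Let $F$ be as in Lemma 3.1 and put $f_N(y)=F(y,Ny)$. Then $\operatorname{dist}(\lambda,\sigma(\mathcal H(f_N)))\to0$ as $N\to\infty$ for every $\lambda\in\mathcal I(F,\phi\circ F)$.*

**Proof.** Choose $x$ with $\lambda\in\sigma(\mathcal H(F(x,\cdot)))$ and set
$$(V_Nu)(y)=N^{-1/2}\sum_{r=0}^{N-1}e^{\mathrm ir(y-x)}\,u(Ny).$$
The vector $V_N\mathbf e_j$ has norm one and is supported on $jN,\dots,jN+N-1$. Hence $V_N$ is an isometry that commutes with $\Pi$. Moreover,
$$e^{\mathrm iNy}V_Nu=V_N(e^{\mathrm iy}u),\qquad\|(e^{\mathrm iy}-e^{\mathrm ix})V_Nu\|\le2N^{-1/2}\|u\|,$$
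where the inequality holds because the sum telescopes. Consequently $\|\mathcal C(f_N)V_N-V_N\mathcal C(F(x,\cdot))\|\to0$. The same holds for $\mathcal A$ by (3), and (F2) completes the proof. ∎

**Theorem 3.3.** *Let $h,\phi$ be positive and continuous on $J$, and let $C_n$ be $T_n$, $c(A_n)$, or $S_n$. For every $k\ge1$,*
$$\sup_{f\in\mathcal W(J)}\ \limsup_{n\to\infty}\ \rho_k\big(h(A_n),\phi(C_n)\big)=\Theta_k\big(K(h,\phi)\big).\tag{5}$$
*The equality remains true if $f$ is restricted to trigonometric polynomials and $\limsup$ is replaced by $\liminf$.*

**Proof.** By Lemmas 2.2 and 2.3(ii), the spectrum of $\phi(C_n)^{-1}h(A_n)$ lies in $[\alpha-o(1),\beta+o(1)]$. This gives the upper bound.

For the lower bound we may assume $\alpha<\beta$. Let $\alpha<\alpha'<\beta'<\beta$. Choose trigonometric polynomials $g_1,g_2$ with values in $J$ such that $\min\sigma(\mathcal H(g_1))\le\alpha'$ and $\max\sigma(\mathcal H(g_2))\ge\beta'$. With $w(x)=(1+2\cos x)^2/9$, put
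$$F(x,y)=w(x)\mu+w(x-\tfrac{2\pi}3)g_1(y)+w(x-\tfrac{4\pi}3)g_2(y).$$
The three weights are nonnegative and sum to one, so $F$ takes values in $J$. Its slices at $x=0,\frac{2\pi}3,\frac{4\pi}3$ are $\mu,g_1,g_2$. Lemma 3.1 gives $[\alpha',\beta']\subset\mathcal I(F,\phi\circ F)$.

Given $\eta>0$, take the points and the number $\delta$ of Lemma 2.1 for $[\alpha',\beta']$. By Lemma 3.2, we can fix $N$ so that each point is within $\delta/2$ of $\sigma(\mathcal H(f_N))$. Take $f=f_N$. By Lemmas 2.2 and 2.3(i), each point is within $\delta$ of $\sigma(\phi(C_n)^{-1}h(A_n))$ for all large $n$. Hence $\liminf_n\rho_k\ge\Theta_k(\beta'/\alpha')-\eta$. Now let $\eta\to0$, $\alpha'\to\alpha$, and $\beta'\to\beta$. ∎

Fix a tolerance $\epsilon\in(0,1)$ and put $c_\epsilon=\frac12\operatorname{arcosh}(1/\epsilon)$. If $K=K(h,\phi)>1$, the first $k$ for which (5) is at most $\epsilon$ is
$$N_\epsilon(h,\phi)=\Big\lceil2c_\epsilon\Big/\log\frac{\sqrt K+1}{\sqrt K-1}\Big\rceil\sim c_\epsilon\sqrt K\qquad(K\to\infty).\tag{6}$$

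It remains to compute $K$. The maps $f\mapsto A_n[f],\mathcal A(f),\mathcal C(f)$ respect affine changes of $f$. **In the remaining proofs of this section, we therefore rescale $J$ to $[0,1]$.**

Our lower bounds use the power functions familiar from the theory of Toeplitz operators with jumps [5]. Let $\chi$ be the indicator function of $(0,\pi)$, and put
$$b(s,t)=\sqrt{st}+\sqrt{(1-s)(1-t)},\qquad s,t\in[0,1].$$

**Lemma 3.4.** *There are unit vectors $u_{s,\delta}\in L^2$, for $0<s<1$ and $\delta>0$, such that as $\delta\to0$,*
$$\|(\mathcal A(\chi)-s)u_{s,\delta}\|\to0,\qquad\|\chi u_{s,\delta}\|^2\to s,\qquad\langle|u_{s,\delta}|,|u_{t,\delta}|\rangle\to b(s,t).$$

**Proof.** Define $\omega$ by $e^{2\pi\omega}=s/(1-s)$, and put $\gamma=-\frac12+\delta+\mathrm i\omega$. Using principal branches, let
$$u=u_{s,\delta}=c\,(1-e^{\mathrm iy})^\gamma,\qquad v=c\,e^{-\mathrm iy}(1-e^{-\mathrm iy})^\gamma,$$
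where $c>0$ normalises $u$. Then $\Pi u=u$ and $\Pi v=0$. For $0<y<2\pi$ we have $1-e^{\pm\mathrm iy}=2\sin(y/2)\,e^{\pm\mathrm i(y-\pi)/2}$, and so
$$|u|^2=c^2(2\sin\tfrac y2)^{2\delta-1}e^{\omega(\pi-y)},\qquad v=e^{-\mathrm iy+\mathrm i\gamma(\pi-y)}u.$$

The probability measure on $[0,2\pi]$ proportional to $(2\sin\frac y2)^{2\delta-1}dy$ tends weakly to equal masses at the two endpoints. Therefore $|u|^2dy/2\pi$ tends to mass $s$ at $0$ and mass $1-s$ at $2\pi$. Likewise, $|u_{s,\delta}||u_{t,\delta}|\,dy/2\pi$ tends to masses $\sqrt{st}$ and $\sqrt{(1-s)(1-t)}$. This proves the last two assertions.

As $\delta\to0$, the function $\mathrm i\sqrt{s(1-s)}\,v/u$ converges uniformly to a continuous function on $[0,2\pi]$ with endpoint values $1-s$ and $-s$. These are also the one-sided limits of $\chi-s$. Hence
$$\|(\chi-s)u-\mathrm i\sqrt{s(1-s)}\,v\|\to0.$$
Applying $\Pi$ gives the first assertion. ∎

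Let $\widehat\phi$ denote the least concave majorant of $\phi$ on $J$, and put
$$D(h,\phi)=\max_J\widehat\phi/h,\qquad\Delta(h,\phi)=D(h,\phi)\,D(1/h,1/\phi).$$

**Theorem 3.5.** *For positive continuous $h$ and $\phi$ on $J$,*
$$D(h,\phi)\le1/\alpha\le4D(h,\phi),\qquad D(1/h,1/\phi)\le\beta\le4D(1/h,1/\phi).$$
*In particular, $\Delta(h,\phi)\le K(h,\phi)\le16\,\Delta(h,\phi)$.*

**Proof.** Replacing $(h,\phi)$ by $(1/h,1/\phi)$ inverts $\mathcal H(f)$, so it suffices to treat $\alpha$. This is the largest constant such that $\alpha\,\phi(\mathcal C(f))\le h(\mathcal A(f))$ for all $f$.

Take $f=z_0+(z_1-z_0)\chi$ with $z_0,z_1\in[0,1]$, and test this inequality on $u_{s,\delta}$. By Lemma 3.4 and (F2),
$$\alpha\big((1-s)\phi(z_0)+s\phi(z_1)\big)\le h\big((1-s)z_0+sz_1\big).$$
Since $\widehat\phi$ is the upper envelope of the chords of $\phi$, we get $\alpha\widehat\phi\le h$.

For the other inequality, fix $f$ and omit it from the notation. If $l$ is affine and nonnegative on $[0,1]$, then (3) gives $2l(\mathcal A)=l(\mathcal C)+\Sigma l(\mathcal C)\Sigma$, whence
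$$l(\mathcal C)\le2\,l(\mathcal A).\tag{7}$$
We pass to concave functions by means of parallel sums [1], as is done in interpolation theory [15]. Let $l_1,l_2$ be positive affine functions, and put $g=(1/l_1+1/l_2)^{-1}$ and $\psi=\min\{l_1,l_2\}$. Inversion reverses the operator order, so (7) gives $g(\mathcal C)\le2g(\mathcal A)$. Since $g\le\psi\le2g$, it follows that
$$\psi(\mathcal C)\le4\,\psi(\mathcal A).\tag{8}$$

By a limit, (8) also holds for nonnegative $l_1,l_2$. A nonnegative piecewise linear concave function is the sum of its chord over $[0,1]$ and finitely many functions $\min\{c_1z,c_2(1-z)\}$ with $c_1,c_2>0$. By summation and uniform approximation, (8) therefore holds for $\psi=\widehat\phi$. Thus
$$\phi(\mathcal C)\le\widehat\phi(\mathcal C)\le4\widehat\phi(\mathcal A)\le4D(h,\phi)\,h(\mathcal A).\qquad∎$$

We now optimise the preconditioner. Define
$$K_*(h)=\max_{s,t\in[0,1]}\frac{h(\mu+Ls)}{h(\mu+Lt)}\,b(s,t)^2.$$

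**Theorem 3.6.** *Let $h$ be positive and continuous on $J$.*

*(i) For every $K'<K_*(h)$ there is a trigonometric polynomial $f$ with values in $J$ such that, for all large $n$, every Hermitian positive definite circulant $P$ satisfies $\operatorname{cond}(P^{-1}h(A_n))\ge K'$.*

*(ii) Every positive continuous $\phi$ satisfies $K(h,\phi)\ge K_*(h)$, and some positive affine $\phi_*$ satisfies $K(h,\phi_*)\le16K_*(h)$.*

**Proof.** (i) Consider the quotient
$$R(f,u,w)=\frac{\langle|u|,|w|\rangle^2}{\langle h(\mathcal A(f))u,u\rangle\,\langle h(\mathcal A(f))^{-1}w,w\rangle}.$$
By Lemma 3.4, $R(\chi,u_{t,\delta},u_{s,\delta})\to b(s,t)^2h(s)/h(t)$, which exceeds $K'$ for suitable $s,t\in(0,1)$. Fix a small $\delta$ and replace the three arguments by Fejér means. By (F1), we obtain trigonometric polynomials $f,u,w$ with $0\le f\le1$ and $R(f,u,w)>K'$.

Put $B=h(A_n[f])$, $u_n=W_n^*u$, and $w_n=W_n^*w$. For large $n$, we have $v_x^*u_n=n^{-1/2}u(x)$ at the grid points, and similarly for $w_n$. Let $P$ have eigenvalues $p_x$, and suppose that $\lambda_-P\le B\le\lambda_+P$ with $\lambda_->0$. Summing over the grid and using the Cauchy–Schwarz inequality, we find
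$$\frac{\lambda_+}{\lambda_-}(u_n^*Bu_n)(w_n^*B^{-1}w_n)\ge\frac1{n^2}\sum_xp_x|u(x)|^2\sum_x\frac{|w(x)|^2}{p_x}\ge\Big(\frac1n\sum_x|u(x)w(x)|\Big)^2.$$
The resulting lower bound for $\lambda_+/\lambda_-$ does not involve $P$. It tends to $R(f,u,w)$ by (4), applied to $h$ and to $1/h$.

(ii) The first assertion follows from (i) with $P=C_n[\phi\circ f]$ and Lemma 2.3(ii). For the second, take the following maxima over $[0,1]$:
$$p_0=\max\frac{1-z}{h(z)},\quad p_1=\max\frac z{h(z)},\quad q_0=\max\,(1-z)h(z),\quad q_1=\max\,zh(z).$$
Since $b(s,t)^2$ dominates both $st$ and $(1-s)(1-t)$, we have $p_0q_0\le K_*$ and $p_1q_1\le K_*$. Set
$$\phi_*(z)=\frac{1-z}{p_0}+\frac z{p_1},\qquad\psi_*(z)=\frac{1-z}{q_0}+\frac z{q_1}.$$
Then $\phi_*\le2h$ and $\psi_*\le2/h$, while $\phi_*\psi_*\ge1/K_*$ by the Cauchy–Schwarz inequality. By (7),
$$\phi_*(\mathcal C)\le4h(\mathcal A),\qquad\phi_*(\mathcal C)^{-1}\le K_*\psi_*(\mathcal C)\le4K_*h(\mathcal A)^{-1}.$$
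Hence $\alpha\ge1/4$ and $\beta\le4K_*$. ∎

**Corollary 3.7.** *Every positive continuous $h$ on $J$ satisfies $\kappa/4\le K(h,h)\le64K_*(h)^2$.*

**Proof.** At the midpoint, a nonnegative concave function is at least half of its maximum. Evaluating both factors of $\Delta(h,h)$ there gives $\Delta(h,h)\ge\kappa/4$.

Next, let $z=(1-s)z_0+sz_1$. Then $z\ge sz_1$ and $1-z\ge s(1-z_1)$, so $b(z_1,z)^2\ge s$ and $sh(z_1)\le K_*h(z)$. In the same way $(1-s)h(z_0)\le K_*h(z)$. Thus $D(h,h)\le2K_*(h)$. Since $K_*(1/h)=K_*(h)$, we get $\Delta(h,h)\le4K_*^2$. Theorem 3.5 gives both bounds. ∎

The exponential attains the order of the upper bound, and for it we can find the sharp constant.

**Theorem 3.8.** *Let $h(z)=e^z$, so that $\kappa=e^L$, and let $\phi_1(z)=1+z-\mu$. As $L\to\infty$,*
$$K(h,h)=\big(1+O(1/L)\big)\Big(\frac\kappa{eL}\Big)^2,$$
*and*
$$\big(1+o(1)\big)\frac{2\kappa}{eL}\le\inf_\phi K(h,\phi)\le K(h,\phi_1)\le\frac{4\kappa}{1+L}.$$
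*Consequently, for fixed $\epsilon\in(0,1)$,*
$$N_\epsilon(h,h)\sim\frac{c_\epsilon\,\kappa}{e\log\kappa},\qquad N_\epsilon(h,1)\sim c_\epsilon\sqrt\kappa,\qquad\min_\phi N_\epsilon(h,\phi)\asymp\sqrt{\frac\kappa{\log\kappa}}.$$

**Proof.** After rescaling and dropping a constant factor, $h(z)=e^{Lz}$ on $[0,1]$. First let $\phi=h$. Then $\mathcal H(1-f)=\mathcal H(f)^{-1}$, so $\beta=1/\alpha$ and $K=\beta^2$. We have $\widehat h(z)\ge\kappa z$. Evaluating at $z=1/L$, Theorem 3.5 gives $\beta\ge\kappa/(eL)$ for $L\ge1$.

For the upper bound, put $X=\mathcal A-\mathcal C=\frac12(\Sigma\mathcal C\Sigma-\mathcal C)$. Since $\mathcal C^2\le\mathcal C$,
$$X^2+\mathcal A^2=\tfrac12(\mathcal C^2+\Sigma\mathcal C^2\Sigma)\le\mathcal A,$$
which is a form of the Bhatia–Davis variance inequality [4]. For $r>0$ it follows that
$$\|Xe^{r\mathcal A/2}\|^2\le\max_{0\le z\le1}z(1-z)e^{rz}\le\frac{e^r}{er}.$$
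Differentiation in $r$ gives
$$e^{-L\mathcal C/2}e^{L\mathcal A/2}=I+\frac12\int_0^Le^{-r\mathcal C/2}Xe^{r\mathcal A/2}\,dr.$$
The left side has norm $\|\mathcal H(f)\|^{1/2}$, and $\|e^{-r\mathcal C/2}\|\le1$. Therefore
$$\sqrt\beta\le1+\frac12\int_0^L\frac{e^{r/2}}{\sqrt{er}}\,dr=\big(1+O(1/L)\big)\sqrt{\frac\kappa{eL}}.$$

Next, the choice $t=1-s=1/(2L)$ gives $K_*(h)\ge4t(1-t)e^{L-1}\sim2\kappa/(eL)$, and Theorem 3.6(ii) applies.

Finally, the rescaled $\phi_1(z)=1+Lz$ and the function $\psi(z)=(1+L(1-z))/\kappa$ satisfy
$$\phi_1\le h,\qquad\psi\le1/h,\qquad\phi_1\psi\ge(1+L)/\kappa.$$
As in the proof of Theorem 3.6(ii), inequality (7) gives $\alpha\ge1/2$ and $\beta\le2\kappa/(1+L)$ for $\phi_1$. The step counts follow from (6). ∎

**Remark.** The lower bounds are approached by positive trigonometric polynomials. For these and $h(z)=e^z$, all hypotheses of the clustering theorems in [10] hold. The whole delay is caused by outliers whose number is bounded independently of $n$.

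## 4. Extension to BTTB matrices

For two-level matrices, the auxiliary variable $x$ of Lemma 3.1 is already present. A single generating function then gives a lower bound at every step.

Write $F(x,y)=\sum_je^{\mathrm ijx}F_j(y)$. The BTTB matrix generated by $F$ is
$$A_{(n,m)}=\sum_jA_n[e^{\mathrm ijx}]\otimes A_m[F_j].$$
Let $C_{(n,m)}[p]$ be the BCCB matrix with eigenvalue $p(x,y)$ at $v_x\otimes v_y$, for grid points $x$ and $y$. We say that Hermitian positive definite BCCB matrices $P_{(n,m)}$ *have symbol $p$* if $\|P_{(n,m)}-C_{(n,m)}[p]\|\to0$ as $n,m\to\infty$.

The eigenvalues of the optimal BCCB matrix $c(A_{(n,m)})$ are the Rayleigh quotients of $A_{(n,m)}$ at the vectors $v_x\otimes v_y$. By (2) in each variable, $\phi(c(A_{(n,m)}))$ has symbol $\phi\circ F$ whenever $F$ is a trigonometric polynomial with values in $J$.

**Theorem 4.1.** *Let $F$ be a trigonometric polynomial with values in $J$ such that some slice $F(x_0,\cdot)$ is constant. Let $P_{(n,m)}$ have a positive continuous symbol $p$, and write $\mathcal I(F,p)=[\lambda_-,\lambda_+]$. Then every point of this interval is a limit of eigenvalues of $P_{(n,m)}^{-1}h(A_{(n,m)})$, and*
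$$\liminf_{n,m\to\infty}\rho_k\big(h(A_{(n,m)}),P_{(n,m)}\big)\ge\Theta_k(\lambda_+/\lambda_-)\qquad\text{for every }k\ge1.$$

**Proof.** Fix $x$, let $x_n$ be a nearest grid point, and consider the isometry $V=v_{x_n}\otimes I_m$. By (2) and the uniform continuity of $p$,
$$\|A_{(n,m)}V-VA_m[F(x,\cdot)]\|\to0,\qquad\|P_{(n,m)}V-VC_m[p(x,\cdot)]\|\to0$$
as $n,m\to\infty$. By (F2) and Lemma 2.3(i), the distance from any point of $\sigma(\mathcal H(F(x,\cdot),p(x,\cdot)))$ to the preconditioned spectrum tends to zero. Lemmas 3.1 and 2.1 finish the proof. ∎

**Corollary 4.2.** *If $1<K'<K_*(h)$, there is a trigonometric polynomial $F$ with values in $J$ such that*
$$\liminf_{n,m\to\infty}\rho_k\big(h(A_{(n,m)}),P_{(n,m)}\big)\ge\Theta_k(K')$$
*for every $k\ge1$ and all BCCB preconditioners with a positive continuous symbol.*

**Proof.** Take $f$ from Theorem 3.6(i) and put $F(x,y)=\mu+\cos^2(x/2)(f(y)-\mu)$. The slice at $\pi$ is constant, and the slice at $0$ is $f$. For any positive continuous symbol $p$, Theorem 3.6(i) and Lemma 2.3(ii) give $\operatorname{cond}\mathcal H(f,p(0,\cdot))\ge K'$. Now apply Theorem 4.1. ∎

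We next consider the generating function
$$F(x,y)=\mu+\frac L6\,(4-\cos x-\cos y-2\cos x\cos y).\tag{9}$$
Its range is $J$. The matrix $A_{(n,m)}-\mu I$ is $L/4$ times the stiffness matrix of bilinear finite elements for the Dirichlet Laplacian on a square mesh. For the exponential, the shift $\mu$ contributes only a scalar factor. Below, $I_0$ and $I_1=I_0'$ are the modified Bessel functions.

**Theorem 4.3.** *Let $F$ be given by (9), let $\kappa=e^L$, and put*
$$\Lambda=\frac1{4L}\Big(I_0(L/2)-\frac1{I_0(L/2)}\Big)^2\sim\frac{\kappa}{4\pi\log^2\kappa}\qquad(L\to\infty).$$
*If $\Lambda>1$, then for every $k\ge1$,*
$$\liminf_{n,m\to\infty}\rho_k\big(e^{A_{(n,m)}},e^{c(A_{(n,m)})}\big)\ge\Theta_k(\Lambda^2),\qquad\text{whereas}\qquad\rho_k\big(e^{A_{(n,m)}},I\big)\le\Theta_k(\kappa).$$

**Proof.** The second inequality is the Chebyshev bound. For the first, take $h=\phi=\exp$ and $t=L/2$. The slice $F(2\pi/3,\cdot)$ is constant, and $F(0,y)=\mu+t-t\cos y$.

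Write $\mathcal A=\mathcal A(\cos)$, $\mathcal C=\mathcal C(\cos)$, and $\mathcal G=e^{-t\mathcal C/2}e^{t\mathcal A}e^{-t\mathcal C/2}$. Then $\mathcal H(F(0,\cdot))=\mathcal G^{-1}$. Conjugation by $\operatorname{diag}((-1)^r)$ changes the signs of $\mathcal A$ and $\mathcal C$, so $\mathcal G^{-1}$ is unitarily equivalent to $\mathcal G$. By Lemma 3.1,
$$\big[\|\mathcal G\|^{-1},\|\mathcal G\|\big]\subset\mathcal I(F,e^F).$$
In view of Theorem 4.1, it suffices to show that $\|\mathcal G\|\ge\Lambda$.

We have $\mathcal A-\mathcal C=-\frac12(\mathbf e_0\mathbf e_{-1}^*+\mathbf e_{-1}\mathbf e_0^*)$ and $\langle e^{r\mathcal A}\mathbf e_0,\mathbf e_{-1}\rangle=0$. The Fourier transform and the sine transform give, respectively,
$$\langle e^{-r\mathcal C}\mathbf e_{-1},\mathbf e_{-1}\rangle=I_0(r),\qquad\langle e^{r\mathcal A}\mathbf e_0,\mathbf e_0\rangle=\frac2\pi\int_0^\pi e^{r\cos y}\sin^2y\,dy=\frac{2I_1(r)}r.$$
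Integrating the derivative of $e^{-r\mathcal C}e^{r\mathcal A}$, we obtain
$$|\langle e^{-t\mathcal C}e^{t\mathcal A}\mathbf e_0,\mathbf e_{-1}\rangle|=\int_0^t\frac{I_0(r)I_1(r)}r\,dr\ge\frac{I_0(t)^2-1}{2t}.$$
On the other hand, since $I_1\le I_0$, the square of the left side is at most
$$\|\mathcal G\|\,\|e^{t\mathcal A/2}\mathbf e_0\|^2\,\|e^{-t\mathcal C/2}\mathbf e_{-1}\|^2\le\|\mathcal G\|\,\frac{2I_0(t)^2}t.$$
Hence $\|\mathcal G\|\ge(I_0(t)^2-1)^2/(8tI_0(t)^2)=\Lambda$. The asymptotic form of $\Lambda$ follows from $I_0(t)\sim e^t/\sqrt{2\pi t}$. ∎

On sufficiently large grids, the block preconditioner of [10] thus needs at least $(1+o(1))\,c_\epsilon\kappa/(4\pi\log^2\kappa)$ steps for some right-hand side. Without it, $(1+o(1))\,c_\epsilon\sqrt\kappa$ steps suffice for every right-hand side.

## 5. Examples

The following examples are consequences of the results above and involve no computation.

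**Example 5.1.** With $F$ from (9) and $N\ge3$, let $f_N(y)=F(y,Ny)$. The Toeplitz matrix $A_n=A_n[f_N]$ has nine nonzero diagonals for large $n$, and $\sum_j|a_j|=\mu+4L/3$ for every $N$. If $\Lambda>1$, the proof of Theorem 4.3 gives $[1/\Lambda,\Lambda]\subset\mathcal I(F,e^F)$. The last paragraph of the proof of Theorem 3.3 then yields
$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ \rho_k(e^{A_n},e^{T_n})\ge\Theta_k(\Lambda^2)\qquad\text{for every }k\ge1.$$
The slowdown therefore persists for nine diagonals and a Wiener norm comparable to $\max f$.

**Example 5.2.** Let $h(z)=z^q$ on $J=[1,R]$, with $q\ge1$ fixed and $R\to\infty$. Both $h$ and $1/h$ are convex, so their least concave majorants are their chords.

The chord of $h$ is $O(R^{q-1}z)$ and has order $R^{q-1}$ at $z=2$. Hence $D(h,h)\asymp R^{q-1}$. The chord of $1/h$ is at most $1$ everywhere and at least $1/2$ at the midpoint. Hence $D(1/h,1/h)\asymp R^q$. By Theorem 3.5 and (6),
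$$N_\epsilon(h,h)\asymp\kappa^{1-1/(2q)}.$$

For ordinary Toeplitz systems, where $q=1$, this is the same order as without a preconditioner. For every $q>1$ it is larger. The polynomial $z^3+z^2+z+1$ of [10, Example 5.4] lies between $z^3$ and $4z^3$ on $J$, so its worst-case count has order $\kappa^{5/6}$.

**Example 5.3.** The squaring of the condition number, as distinct from that of the step count, occurs for every nonconstant generating function. Let $f\in\mathcal W(J)$ have range $J$, and take $h(z)=\phi(z)=e^{tz}$ with $t>0$. We use two classical facts (see [5]): the restriction of $\mathcal A(f)$ to the range of $\Pi$ has spectrum $J$, and a nonzero function in that range vanishes only on a null set.

Given $\eta>0$, choose a unit vector $u$ in the spectral subspace of this restriction for $[\mu,\mu+\eta]$. Then
$$\langle e^{t\mathcal A(f)}u,u\rangle\le e^{t(\mu+\eta)},\qquad\langle e^{t\mathcal C(f)}u,u\rangle\ge c\,e^{t(\mu+L-\eta)},$$
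where $c>0$ is independent of $t$. Since $\sigma(\mathcal H(f))\subset[1/\kappa,\kappa]$ with $\kappa=e^{tL}$, it follows that $\min\sigma(\mathcal H(f))=\kappa^{-1+o(1)}$ as $t\to\infty$. The same argument for $2\mu+L-f$ gives $\max\sigma(\mathcal H(f))=\kappa^{1-o(1)}$. By Lemmas 2.2 and 2.3(ii),
$$\lim_{n\to\infty}\operatorname{cond}(e^{-tC_n}e^{tA_n})=\kappa^{2-o(1)}\qquad(t\to\infty).$$

## 6. Conclusions

For positive continuous $h$ and $\phi$, we have determined the large-$n$ worst-case CG error for $h(A_n)$ preconditioned by $\phi(C_n)$, over Wiener class generating functions with values in a given interval. It equals a Chebyshev bound at every step. The clustering theorems for $h(C_n)$ therefore cannot be strengthened to a step count of order $o(\sqrt\kappa)$ that holds uniformly over this class. For the exponential, the best such count has order $\kappa/\log\kappa$, while the shifted circulant $C_n+(1-\mu)I$ achieves order $\sqrt{\kappa/\log\kappa}$, which no function of $C_n$ improves.

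We have also shown that arbitrary positive definite circulants improve the worst-case condition number by at most a factor 16 over an affine function of $C_n$. We have not proved the corresponding lower bound on the number of steps for arbitrary circulants. Our step bounds cover functions of $C_n$ in one level, and BCCB matrices with a positive continuous symbol in two levels.
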